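# Square roots and broken lines: a short construction of inputs for two classes of single-input linear ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-input linear systems that depend continuously on a parameter in a Jordan arc, are reachable for each parameter, and have disjoint spectra for distinct parameters. We assume either that the eigenvalues are simple or that only the constant coefficient of the characteristic polynomial varies. Under additional regularity assumptions, Schönlein constructed parameter-independent discrete-time inputs that steer such a family from the origin to within a prescribed distance of a target. We give a shorter construction that needs only continuous data. The target is interpolated by a broken line along an arc, each corner is replaced by the square root of a quadratic, and the square root is computed by Newton's iteration. Conformal maps, Fourier series and the theorems of Runge, Walsh and Mergelyan are not used. Under either assumption the method also yields piecewise constant inputs in continuous time.

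## 1 Introduction

In ensemble control, a whole family of systems has to be steered by one common input. The problem arises, for instance, in the control of spin systems [10]. Here we study the families

$$x_{t+1}(\theta)=A(\theta)x_t(\theta)+b(\theta)u_t \tag{1}$$

and

$$\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+b(\theta)u(t). \tag{2}$$

The parameter $\theta$ ranges over a Jordan arc $\mathbf P\subset\mathbb C$, the maps $A\colon\mathbf P\to\mathbb C^{n\times n}$ and $b\colon\mathbf P\to\mathbb C^n$ are continuous, and the complex input $u$ does not depend on $\theta$. We write $\varphi(T,u,x_0)$ for the state at time $T$, viewed as a function of $\theta$. The pair $(A,b)$ is *uniformly ensemble reachable* if the functions $\varphi(T,u,0)$ are dense, in the supremum norm, in the space $C_n(\mathbf P)$ of continuous maps $\mathbf P\to\mathbb C^n$.

This property is the same for (1) and (2), see [16, 18]. Pointwise sufficient conditions were obtained from complex approximation theory in [4, 6, 16], and [17] combines such conditions with feedback. They are recalled in Section 3 as (N1), (N2), (S1) and (S2). In continuous time, inputs can be computed from an integral equation [15, 20]. The discrete-time construction problem was treated by Schönlein [14], which is the work closest to ours.

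*Problem statement.* Given $f\in C_n(\mathbf P)$ and $\varepsilon>0$, we want to construct $T$ and $u$ with $\|\varphi(T,u,0)-f\|_\infty<\varepsilon$. For (1) we have

$$\varphi(T,u,0)=p(A)b,\qquad p(z)=u_0z^{T-1}+u_1z^{T-2}+\dots+u_{T-1}. \tag{3}$$

So the task is to write down a polynomial $p$ with $\|p(A)b-f\|_\infty<\varepsilon$.

The main result of [14], stated as four theorems in its Section 3, does this under (N1), (N2) and either (S1) or (S2). It assumes Lipschitz conditions on the transformed target and, unless the relevant arcs are real intervals, $C^2$ regularity of these arcs. The difficulty lies in making explicit Walsh's theorem [19] that continuous functions on a Jordan arc are uniform limits of polynomials. In [14] the arc is closed up to a Jordan curve, whose interior is mapped conformally to the disc. Fejér polynomials are then combined with the theorems of Carathéodory, Kellogg and Courant and with three applications of an explicit Runge theorem. Condition (S2) requires further Runge approximations to separate the eigenvalue arcs.

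Other routes to Walsh's theorem are known. Carleson's proof of Mergelyan's theorem [2] argues by duality and produces no polynomial. The argument of Hartogs and Rosenthal [5] applies to arcs of zero area and needs an integral representation followed by Runge's theorem. Sharp degree estimates on regular classes of arcs rest on conformal maps and Dzyadyk's kernels [1, 8].

*Novelty and main contribution.* We reprove the main result of [14], with different inputs and without its regularity assumptions (Theorems 2 and 3). Three observations suffice.

1. If $\alpha$ and $\beta$ lie close to a point $\zeta$ of the arc, on opposite sides, then a continuous square root of $(z-\alpha)(z-\beta)$ is close to $z-\zeta$ after $\zeta$ and to $-(z-\zeta)$ before $\zeta$.
2. Every broken line along the arc is an affine function plus a linear combination of such corners.
3. Newton's iteration for an inverse square root involves no division, so it produces polynomials.

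The only substantial results we quote are two classical facts of plane topology, stated in Section 2. No approximation theorem is assumed, not even that of Weierstrass. In continuous time we cover both (S1) and (S2) (Theorem 4), whereas [14] treats (S2).

The plan of using broken lines and square roots is Lebesgue's proof of the Weierstrass theorem [9]. Square roots also appear in Chirka's work on arcs [3]: a uniform algebra on a locally connected compact space in which every element is a square contains all continuous functions. Moving a singularity in small steps is Runge's idea [13]. The iteration is the Newton–Schulz iteration, see [7], and taking one Newton step per parameter step is standard in continuation methods. The reductions to scalar approximation follow [4, 6, 14]. Our contribution is to combine these ideas into an explicit proof on an arbitrary Jordan arc.

*Organization.* Section 2 constructs the approximating polynomials. Sections 3 and 4 turn them into inputs for (1) and (2). Section 5 discusses the choices involved and the length of the input.

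*Notations.* Vectors carry the Euclidean norm and matrices the operator norm. For a function $F$ on a compact set $\gamma\subset\mathbb C$ we put

$$\|F\|_\gamma=\sup_{z\in\gamma}|F(z)|,\qquad \omega_F(h)=\sup\{|F(z)-F(w)| : z,w\in\gamma,\ |z-w|\le h\}.$$

The distance from $z$ to $\gamma$ is $\operatorname{d}(z,\gamma)$. For $w\notin(-\infty,0]$, the symbol $\sqrt w$ denotes the root with positive real part. Since $|\sqrt w+1|\ge1$,

$$|\sqrt w-1|\le|w-1|. \tag{4}$$

## 2 Elements of approximation on a Jordan arc

A Jordan arc is a homeomorphic image of $[0,1]$ in $\mathbb C$, and a Jordan curve is a homeomorphic image of the unit circle. We use the following facts.

**(T1)** The complement of a Jordan curve $\Gamma$ has two components, $\operatorname{int}\Gamma$ and $\operatorname{ext}\Gamma$, each with boundary $\Gamma$. The winding number of $\Gamma$ is $\pm1$ on the first and $0$ on the second.

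**(T2)** Finitely many pairwise disjoint Jordan arcs lie on a single Jordan arc, and every Jordan arc lies on a Jordan curve.

For (T1) and the second half of (T2), see [12]. Both are also used in [14]. The first half of (T2) is a special case of the Moore–Kline theorem [11].

Throughout this section $\gamma$ is a Jordan arc, ordered by a parametrization, and $\Gamma\supset\gamma$ is a Jordan curve. The open set $\mathbb C\setminus\gamma$ is connected, because by (T1) each point of $\Gamma\setminus\gamma$ is a boundary point of both $\operatorname{int}\Gamma$ and $\operatorname{ext}\Gamma$.

### 2.1 Newton's iteration

Let $\alpha,\beta\notin\gamma$ and $q(z)=(z-\alpha)(z-\beta)$. We seek a polynomial $s$ with $qs^2$ close to $1$ on $\gamma$. A constant will do if the zeros of $q$ are far away, so we bring the zeros in gradually.

Fix $\xi$ with $|\xi|\ge11\max_{z\in\gamma}|z|$. Choose points $\xi=\alpha_0,\dots,\alpha_M=\alpha$ and $\xi=\beta_0,\dots,\beta_M=\beta$ in $\mathbb C\setminus\gamma$ such that

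$$|\alpha_{j+1}-\alpha_j|\le\tfrac1{11}\operatorname{d}(\alpha_j,\gamma),\qquad |\beta_{j+1}-\beta_j|\le\tfrac1{11}\operatorname{d}(\beta_j,\gamma). \tag{5}$$

They are obtained by subdividing two polygonal paths in $\mathbb C\setminus\gamma$. Put $q_j=(z-\alpha_j)(z-\beta_j)$ for $j\le M$ and $q_j=q$ for $j>M$. Define polynomials

$$s_0=\frac1\xi,\qquad s_{j+1}=\tfrac12\,s_j\,\bigl(3-q_{j+1}s_j^2\bigr). \tag{6}$$

By induction, $\deg s_j\le3^j-1$.

**Lemma 1.** *For every integer $l\ge0$ we have $\|1-q\,s_{M+l}^2\|_\gamma\le4^{-2^l}$.*

*Proof.* Let $e_j=\|1-q_js_j^2\|_\gamma$ and $x=1-q_{j+1}s_j^2$. Then $s_{j+1}=s_j(1+x/2)$, so

$$1-q_{j+1}s_{j+1}^2=1-(1-x)\bigl(1+\tfrac x2\bigr)^2=\tfrac14x^2(3+x).$$

Hence $e_{j+1}\le\|x\|_\gamma^2$ whenever $\|x\|_\gamma\le1$.

On $\gamma$, both $q_0s_0^2=(1-z/\xi)^2$ and $q_{j+1}/q_j$ are products of two factors within $\frac1{11}$ of $1$. They are therefore within $\frac{23}{121}<\frac15$ of $1$. In particular $e_0\le\frac14$. If $e_j\le\frac14$, then $\|x\|_\gamma\le\frac65\cdot\frac54-1=\frac12$, and so $e_{j+1}\le\frac14$. Thus $e_j\le\frac14$ for all $j$. For $j\ge M$ we have $\|x\|_\gamma=e_j$, which gives $e_{j+1}\le e_j^2$. ∎

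### 2.2 Lebesgue's corner function

For $z,\zeta\in\gamma$, let $(z-\zeta)_+$ equal $z-\zeta$ if $z$ comes after $\zeta$, and $0$ otherwise. Given $\eta>0$, we construct a polynomial $H$ within $\eta$ of this function. If $\zeta$ is an endpoint of $\gamma$, the function is already a polynomial, and we take it as $H$. Otherwise we proceed as follows.

*Step 1.* Choose an open subarc $J$ of $\Gamma$ with $\zeta\in J\subset\gamma$ on which $|z-\zeta|\le\eta/2$. Then $\delta:=\operatorname{d}(\zeta,\Gamma\setminus J)$ satisfies $0<\delta\le\eta/2$. By (T1) we can pick $\alpha\in\operatorname{int}\Gamma$ and $\beta\in\operatorname{ext}\Gamma$ at distance less than $\delta$ from $\zeta$. Let $q=(z-\alpha)(z-\beta)$.

*Step 2.* Take $s=s_{M+l}$ from (6), where $4^{-2^l}\|q\|_\gamma^{1/2}\le\eta/2$.

*Step 3.* On $\Gamma\setminus J$, the quotients $\frac{z-\alpha}{z-\zeta}$ and $\frac{z-\beta}{z-\zeta}$ differ from $1$ by less than $1$. They have positive real parts, so their product avoids $(-\infty,0]$. Hence

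$$\rho(z)=(z-\zeta)\sqrt{q(z)/(z-\zeta)^2}$$

is a continuous square root of $q$ on $\Gamma\setminus J$. Let $\sigma=\pm1$ be the sign of $\operatorname{Re}(\rho s)$ at the last point of $\gamma$. This real part is nonzero, because $(\rho s)^2=qs^2$ is within $\frac14$ of $1$. Put

$$H(z)=\tfrac12\bigl(z-\zeta+\sigma\,q(z)s(z)\bigr). \tag{7}$$

Its degree is at most $3^{M+l}+1$.

**Lemma 2.** *For all $z\in\gamma$ we have $|H(z)-(z-\zeta)_+|\le\eta$.*

*Proof.* We may assume that $\zeta$ is not an endpoint. The function $r=qs/\sqrt{qs^2}$ is a continuous square root of $q$ on all of $\gamma$. By (4), Lemma 1 and Step 2,

$$|qs-r|=|r|\,\bigl|\sqrt{qs^2}-1\bigr|\le\eta/2\quad\text{on }\gamma. \tag{8}$$

The set $\gamma\setminus J$ has two components, $\gamma_-$ before $\zeta$ and $\gamma_+$ after $\zeta$. On each of them the continuous function $r/\rho=\rho s/\sqrt{qs^2}$ is a constant, $1$ or $-1$. On $\gamma_+$ this constant is $\sigma$.

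Suppose it were $\sigma$ on $\gamma_-$ as well. Then $r$ on $\gamma$ and $\sigma\rho$ on $\Gamma\setminus J$ would fit together to a continuous square root of $q$ on $\Gamma$. The loop $q(\Gamma)$ would then wind around $0$ an even number of times. But its winding number is the sum of those of $\Gamma$ around $\alpha$ and $\beta$, which is $\pm1$. This contradiction shows that

$$\sigma r=\rho\ \text{ on }\gamma_+,\qquad \sigma r=-\rho\ \text{ on }\gamma_-.$$

Let $V(z)=2(z-\zeta)_+-(z-\zeta)$, so that $V=\pm(z-\zeta)$ on $\gamma_\pm$. On $\gamma\setminus J$ we have $|z-\zeta|\ge\delta$, and (4) gives

$$|\sigma r-V|=|\rho-(z-\zeta)|\le\frac{|q-(z-\zeta)^2|}{|z-\zeta|}\le\frac{2\delta|z-\zeta|+\delta^2}{|z-\zeta|}\le3\delta\le\tfrac32\eta .$$

On $J$ the same bound holds, since there $|r|=|q|^{1/2}\le\eta$ and $|V|\le\eta/2$. Together with (8) we obtain $|H-(z-\zeta)_+|=\frac12|\sigma qs-V|\le\eta$. ∎

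### 2.3 Walsh's theorem

Fix $h>0$ and let $z_0$ be the first point of $\gamma$. Given $z_j$, let $z_{j+1}$ be the first later point at distance $h$ from $z_j$, if there is one. The parametrization is uniformly continuous, so this process stops at some $z_m$.

Let $H_j$ be the polynomial of Lemma 2 for $\zeta=z_j$ and $\eta=h/(2m+2)$, and let $D$ be the largest degree among $H_0,\dots,H_m$. These polynomials do not depend on the function to be approximated. For $F\colon\gamma\to\mathbb C$ put

$$c_{-1}=c_m=0,\qquad c_j=\frac{F(z_{j+1})-F(z_j)}{z_{j+1}-z_j}\quad(0\le j<m),$$

and define

$$W_hF=F(z_0)+\sum_{j=0}^m(c_j-c_{j-1})H_j . \tag{9}$$

**Theorem 1.** *For every Jordan arc $\gamma$, every continuous $F\colon\gamma\to\mathbb C$ and every $h>0$, the polynomial $W_hF$ has degree at most $D$ and satisfies*

$$\|W_hF-F\|_\gamma\le3\,\omega_F(h).$$

*Proof.* Consider the broken line

$$L(z)=F(z_0)+\sum_{j=0}^m(c_j-c_{j-1})(z-z_j)_+ .$$

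By induction on $j$, it equals $F(z_j)+c_j(z-z_j)$ on the subarc from $z_j$ to $z_{j+1}$, or to the end of $\gamma$ if $j=m$. On that subarc $|z-z_j|\le h$, by the choice of the nodes. Since $|c_j|\le\omega_F(h)/h$, it follows that $\|L-F\|_\gamma\le2\omega_F(h)$. Finally, Lemma 2 gives

$$\|W_hF-L\|_\gamma\le(m+1)\cdot\frac{2\omega_F(h)}h\cdot\eta=\omega_F(h).\qquad∎$$

## 3 Discrete-time single-input systems

*The known sufficient conditions.* We keep the labels of [14]. Two conditions are necessary for uniform ensemble reachability [4].

**(N1)** For each $\theta$, the vectors $b(\theta),A(\theta)b(\theta),\dots,A(\theta)^{n-1}b(\theta)$ form a basis of $\mathbb C^n$.

**(N2)** If $\theta\ne\theta'$, then $A(\theta)$ and $A(\theta')$ have no common eigenvalue.

They are combined with one of the following.

**(S1)** The characteristic polynomial of $A(\theta)$ is $\psi(z)-a_0(\theta)$, where $\psi(z)=z^n-a_{n-1}z^{n-1}-\dots-a_1z$ does not depend on $\theta$.

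**(S2)** For each $\theta$, the matrix $A(\theta)$ has $n$ distinct eigenvalues.

The constructions below prove the sufficiency of these conditions and do not assume it. Fix $f\in C_n(\mathbf P)$ and $\varepsilon>0$.

### 3.1 Method for condition (S1)

Put $v_k=A^{k-1}b$. By (N1) and Cramer's rule, $f=\sum_{k=1}^ng_kv_k$ with continuous scalar functions $g_k$. The function $a_0$ is continuous, and it is injective by (N2). Hence $\gamma=a_0(\mathbf P)$ is a Jordan arc, and the functions $F_k=g_k\circ a_0^{-1}$ are continuous on it. Choose $h>0$ with

$$3\sum_{k=1}^n\omega_{F_k}(h)\,\|v_k\|_\infty<\varepsilon,$$

and set

$$p(z)=\sum_{k=1}^np_k(\psi(z))\,z^{k-1},\qquad p_k=W_hF_k . \tag{10}$$

The degree of $p$ is less than $n(D+1)$.

**Theorem 2.** *Let $\mathbf P$ be a Jordan arc and let the continuous pair $(A,b)$ satisfy (N1), (N2) and (S1). Let $f\in C_n(\mathbf P)$ and $\varepsilon>0$. Take $T=n(D+1)$, and let $u_t$ be the coefficient of $z^{T-1-t}$ in (10). Then the solution of (1) satisfies $\|\varphi(T,u,0)-f\|_\infty<\varepsilon$.*

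*Proof.* By the Cayley–Hamilton theorem, $\psi(A(\theta))=a_0(\theta)I$. Therefore

$$p(A(\theta))b(\theta)-f(\theta)=\sum_{k=1}^n(p_k-F_k)\bigl(a_0(\theta)\bigr)\,v_k(\theta). \tag{11}$$

The claim follows from (3), Theorem 1 and the choice of $h$. ∎

### 3.2 Method for condition (S2)

Simple eigenvalues can be labelled continuously near each parameter. Since $\mathbf P$ is homeomorphic to an interval, the labels extend to continuous functions $\lambda_1,\dots,\lambda_n$ on $\mathbf P$. By (N2) and (S2), these functions are injective and their images are pairwise disjoint Jordan arcs. Put

$$v_k=\Bigl(\prod_{i\ne k}\frac{A-\lambda_iI}{\lambda_k-\lambda_i}\Bigr)b\in C_n(\mathbf P).$$

The Cayley–Hamilton theorem gives $Av_k=\lambda_kv_k$. Moreover $\sum_kv_k=b$, because the Lagrange basis polynomials sum to $1$. Hence, for every polynomial $p$,

$$p(A)b=\sum_{k=1}^np(\lambda_k)\,v_k . \tag{12}$$

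By (12) and (N1), the vectors $v_k(\theta)$ form a basis for each $\theta$. So again $f=\sum_kg_kv_k$ with continuous $g_k$.

By (T2), all the arcs $\lambda_k(\mathbf P)$ lie on one Jordan arc $\gamma$. Define $F=g_k\circ\lambda_k^{-1}$ on $\lambda_k(\mathbf P)$. Extend $F$ continuously to $\gamma$, linearly in the parameter across the gaps between these arcs and constantly beyond the first and last of them. Choose $h>0$ with

$$3\,\omega_F(h)\sum_{k=1}^n\|v_k\|_\infty<\varepsilon,$$

and set

$$p=W_hF. \tag{13}$$

**Theorem 3.** *Let $\mathbf P$ be a Jordan arc and let the continuous pair $(A,b)$ satisfy (N1), (N2) and (S2). Let $f\in C_n(\mathbf P)$ and $\varepsilon>0$. Take $T=D+1$, and let $u_t$ be the coefficient of $z^{T-1-t}$ in (13). Then the solution of (1) satisfies $\|\varphi(T,u,0)-f\|_\infty<\varepsilon$.*

*Proof.* By (12), $p(A)b-f=\sum_k(p-F)(\lambda_k)\,v_k$. The claim follows from (3), Theorem 1 and the choice of $h$. ∎

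## 4 Continuous-time single-input systems

As in [6, 14], we use piecewise constant inputs. We fix the polynomial before the step size, which lets one argument serve both conditions. Assume (N1), (N2) and either (S1) or (S2). Let $T>0$, $\varepsilon>0$ and $x_0,f\in C_n(\mathbf P)$ be given.

*Step 1: The polynomial.* Apply Section 3 to the target $\tilde f=f-e^{TA}x_0$. This gives $p(z)=\sum_{j=0}^N\pi_jz^j$ with $\|p(A)b-\tilde f\|_\infty<\varepsilon/2$.

*Step 2: The step size.* Let $\mu=\max_\theta\|A(\theta)\|$. Choose $\tau>0$ with

$$(N+1)\tau\le T,\qquad \tau\mu\le1,\qquad 2\tau\mu\,\|b\|_\infty\sum_{j=0}^N|\pi_j|(2\mu)^j\le\frac\varepsilon2 . \tag{14}$$

*Step 3: The input.* Define $u_0,\dots,u_N$ by

$$p\Bigl(\frac{w-1}\tau\Bigr)=\tau\sum_{k=0}^Nu_kw^k .$$

Set $u(T-t)=u_k$ for $k\tau\le t<(k+1)\tau$ and $0\le k\le N$, and set $u=0$ on the rest of $[0,T]$.

**Theorem 4.** *Let $\mathbf P$ be a Jordan arc and let the continuous pair $(A,b)$ satisfy (N1), (N2) and either (S1) or (S2). For all $T,\varepsilon>0$ and $x_0,f\in C_n(\mathbf P)$, the solution of (2) with the input of Step 3 satisfies $\|\varphi(T,u,x_0)-f\|_\infty<\varepsilon$.*

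*Proof.* The matrix

$$E=\frac1\tau\int_0^\tau e^{tA}\,dt=\sum_{k\ge0}\frac{(\tau A)^k}{(k+1)!}$$

commutes with $A$ and satisfies $AE=(e^{\tau A}-I)/\tau$. Therefore

$$\varphi(T,u,0)=\int_0^Te^{tA}b\,u(T-t)\,dt=\tau\sum_{k=0}^Nu_ke^{k\tau A}Eb=p(AE)Eb=\sum_{j=0}^N\pi_jA^jE^{j+1}b .$$

The series for $E$ shows that $\|E-I\|\le\tau\mu\le1$. Hence $\|E\|\le2$ and $\|E^{j+1}-I\|\le2^{j+1}\tau\mu$. Now (14) yields $\|\varphi(T,u,0)-p(A)b\|_\infty\le\varepsilon/2$. Since $\varphi(T,u,x_0)-f=\varphi(T,u,0)-\tilde f$, Step 1 completes the proof. ∎

## 5 Comments

*Geometric choices.* As in [14], a Jordan curve $\Gamma$ has to be chosen. In place of conformal maps we then need, for each node, two nearby points and two polygonal paths leading to them. After these choices, the inputs are given by finite formulas in finitely many values of the transformed target. For fixed $h$ they depend linearly on $f$ in Theorems 2 and 3. We make no claim about numerical stability.

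*Length of the input.* Suppose that $\Gamma$ has a $C^2$ parametrization with nonvanishing derivative. Then the choices can be made so that $D\le h^{-\kappa}$ for small $h$, where $\kappa$ depends only on $\gamma$ and $\Gamma$.

To see this, note first that $mh$ is at most the length of $\gamma$, so $1/\eta=O(h^{-2})$. We have $H_0=z-z_0$. If the part of $\gamma$ after $z_m$ has length at most $\eta$, then $H_m=0$ satisfies the estimate of Lemma 2 and may be used. At every other node $\zeta$, let $J$ consist of the points at arc-length distance less than $\eta/2$ from $\zeta$. Arc-length distance on $\Gamma$ is comparable to Euclidean distance, so $1/\delta=O(1/\eta)$.

Let $\nu$ be the inner unit normal at $\zeta$. There is $t_0>0$, independent of $\zeta$, such that for $0<t\le t_0$ the points $\zeta\pm t\nu$ lie on opposite sides of $\Gamma$ at distance $t$ from it. Take $\alpha=\zeta+\delta\nu/2$ and $\beta=\zeta-\delta\nu/2$.

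The points at distance $t_0$ from $\Gamma$ form a compact set, which is covered by finitely many discs with centres $w\notin\gamma$ and radii $\operatorname{d}(w,\gamma)/11$. So $\zeta\pm t_0\nu$ can be reached from $\xi$ in a bounded number of steps satisfying (5). From there, (5) allows us to multiply $t$ by $10/11$ at each step. Thus $M+l=O(\log(1/h))$, which proves the bound on $D$.

If in addition the functions $F_k$, respectively $F$, are Lipschitz, then $h$ can be taken proportional to $\varepsilon$, and $T=O(\varepsilon^{-\kappa})$ in Theorems 2 and 3. We have not optimized $\kappa$. Sharp degrees call for the finer methods of [1].

*Real intervals.* Theorems 2 and 3 include real intervals with no separate treatment. However, (11) holds for arbitrary polynomials $p_k$. So if (S1) holds, $a_0(\mathbf P)$ is a real interval and the $F_k$ are Lipschitz, one may still insert Bernstein polynomials, as in [14], and retain the degree bounds given there.
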